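# Exact variable importances from finite weighted forests of optimal order

Claude

*Autonomous unpublished manuscript*

## Abstract

For categorical variables, multiway splits and an infinite sample, Louppe, Wehenkel, Sutera and Geurts expressed the Mean Decrease Impurity (MDI) importances of infinitely many totally randomized trees as a weighted sum of conditional mutual informations. In the same setting, we show that a weighted forest of $O(\sqrt p\,2^p)$ trees, depending only on the number $p$ of inputs, satisfies this identity exactly for every distribution. The order is optimal, even for forests that must only come within a fixed factor of the identity for every distribution. The best earlier upper bound known to us is $p\,2^{p-1}$, which follows from work of Broder, Charikar, Frieze and Mitzenmacher on weighted min-wise independent permutations. Our construction also closes, up to a constant factor, the gap between their upper and lower bounds.

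## 1 Motivation

Tree ensembles are often used to rank input variables, so it matters what their importance scores measure. Louppe et al. (2013) answered this question for totally randomized trees. Their formula holds for every joint distribution of categorical variables, and it implies that exactly the irrelevant variables receive zero importance. It describes, however, an infinite ensemble.

We ask how small the ensemble can be made if the formula is to remain exact and valid for every distribution. The formula has $p\,2^{p-1}$ terms over all inputs, and linear programming gives a weighted forest with at most one tree per term. Since each term imposes an equation on the weights, one might expect this order to be right. We prove that a factor of order $\sqrt p$ can be saved, and no more.

Section 2 fixes the setting and reviews earlier work. Section 3 states the main results and Section 4 describes the construction. Section 5 treats variants and Section 6 gives an example. Proofs are in the appendices.

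## 2 Background

### 2.1 Trees and weighted forests

The inputs $V=\{X_1,\dots,X_p\}$ and the output $Y$ have finite alphabets, each with at least two values. We write $V^{-m}=V\setminus\{X_m\}$.

Trees are fully developed and use multiway splits. Every branch tests each input once, and a node has one child per value of the tested input. Different branches may use different orders. A node is described by the set $B$ of inputs tested above it and by their values $b$. The *tree of an ordering* of $V$ uses that ordering on every branch.

A *weighted forest* $F$ is a finite list of trees with positive weights summing to one. As with totally randomized trees, the forest is chosen without reference to the joint distribution $P$ of $(V,Y)$. Let $\alpha_F(B,b,m)$ be the total weight of the trees that have a node $(B,b)$ and test $X_m$ there.

### 2.2 Variable importances

With an infinite sample and Shannon entropy as impurity, the MDI importance of $X_m$ in $F$ is

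$$
\mathrm{Imp}_F(X_m)=\sum_{B\subseteq V^{-m}}\sum_b \alpha_F(B,b,m)\,P(B=b)\,I(X_m;Y\mid B=b). \tag{1}
$$

Theorem 1 of Louppe et al. (2013) states that an infinite ensemble of totally randomized trees gives

$$
\mathrm{Imp}(X_m)=\sum_{k=0}^{p-1}w_k\sum_{\substack{B\subseteq V^{-m}\\|B|=k}}I(X_m;Y\mid B),
\qquad w_k=\frac{1}{\binom pk(p-k)}. \tag{2}
$$

We call $F$ *exact* if (1) equals (2) for every $m$ and every $P$. We set

$$
W_p=\max_k\frac1{w_k}=p\binom{p-1}{\lfloor (p-1)/2\rfloor}\sim\sqrt{\frac p{2\pi}}\;2^p .
$$

Sutera et al. (2021) identified (2) as the Shapley value of the game $B\mapsto I(B;Y)$. Work on finite ensembles has mostly concerned approximation on a given problem. See Lopes et al. (2019) for forests, and Maleki et al. (2013) and Mitchell et al. (2022) for Shapley values.

The closest results on exactness come from hashing. A distribution on orderings is *min-wise independent* if, in every nonempty set $S$, each element comes first with probability $1/|S|$. Broder et al. (2000) showed that the smallest support of such a distribution lies between $\Omega(\sqrt p\,2^p)$ and $p\,2^{p-1}$. For equal weights they showed that the number of orderings must be a multiple of $\operatorname{lcm}(1,\dots,p)=e^{p+o(p)}$. Takei et al. (2000) constructed an equally weighted family with exactly $\operatorname{lcm}(1,\dots,p)$ members. We know of no later improvement in the order of either bound for unequal weights.

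## 3 Variable importances derived from finite forests

**Theorem 1.** *There is an absolute constant $C$ such that, for every $p$, some weighted family of at most $CW_p$ orderings of $V$ has the following property. For all alphabets, the forest $F$ of their trees satisfies $\alpha_F(B,b,m)=w_{|B|}$ for all $m$, $B\subseteq V^{-m}$ and $b$. Hence, with an infinite sample and for every distribution,*

$$
\mathrm{Imp}_F(X_m)=\sum_{k=0}^{p-1}\frac{1}{\binom pk}\frac1{p-k}\sum_{\substack{B\subseteq V^{-m}\\|B|=k}}I(X_m;Y\mid B).
$$

*Proof.* See Appendix B. □

One could hope to use fewer trees by letting the order vary between branches, or by tolerating a relative error. The next two statements show that neither changes the order of magnitude.

**Theorem 2.** *Fix the alphabets, a weighted forest $F$ and an input $X_m$. Over all distributions with $\mathrm{Imp}(X_m)>0$,*

$$
\inf_P\frac{\mathrm{Imp}_F(X_m)}{\mathrm{Imp}(X_m)}=\min_{B,b}\frac{\alpha_F(B,b,m)}{w_{|B|}},
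\qquad
\sup_P\frac{\mathrm{Imp}_F(X_m)}{\mathrm{Imp}(X_m)}=\max_{B,b}\frac{\alpha_F(B,b,m)}{w_{|B|}},
$$

*where $B\subseteq V^{-m}$. The same holds over strictly positive distributions. In particular, $F$ is exact if and only if $\alpha_F(B,b,m)=w_{|B|}$ for all $m$, $B$ and $b$.*

**Corollary 3.** *If, for some $\kappa>0$, a weighted forest satisfies $\mathrm{Imp}_F(X_m)\ge\kappa\,\mathrm{Imp}(X_m)$ for all $m$ and all distributions on the given alphabets, then it has at least $W_p$ trees. The smallest exact weighted forest therefore has $\Theta(\sqrt p\,2^p)$ trees.*

*Proof.* See Appendix C for both statements. □

The counting step in Corollary 3 is that of Broder et al. Theorem 2 makes it applicable to arbitrary trees and to approximate guarantees. Our main contribution is the upper bound.

## 4 Construction of small exact forests

Consider the directed graph whose vertices are the subsets of $V$, with an edge from $B$ to $B\cup\{X_m\}$ for each $X_m\notin B$. We call it the *lattice*. The *level* of this edge is $|B|$ and its *direction* is $X_m$.

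An ordering is a path from $\emptyset$ to $V$. Putting weight $w_k$ on each edge of level $k$ defines a unit flow $w$, namely the average of all such paths. This view is classical for random-order values (Weber, 1988). Our task is to decompose $w$ into few paths.

A *segment* is a directed path with arbitrary endpoints, identified with the indicator vector of its edges. A multiset of segments has *congestion* at most $K$ if no edge belongs to more than $K$ of them. We first allow segments in place of full paths, and coefficients of either sign.

**Theorem 4.** *There is a multiset of $O(\sqrt p\,2^p)$ segments, with congestion $O(1)$, whose real linear span contains, for every $k$, the indicator of the set of edges of level $k$.*

*Proof.* See Appendix D. □

Bounded congestion then lets us remove both relaxations.

**Lemma 5.** *If $w$ lies in the span of $n$ segments with congestion at most $K$, then $w$ is a convex combination of at most $2n+KW_p$ paths from $\emptyset$ to $V$.*

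*Proof.* See Appendix E. □

The saving in Theorem 4 comes from a product structure. We divide the inputs into about $\sqrt p/2$ blocks and use paths that cross the blocks in turn. With suitable coefficients depending on one block only, the contributions of all other blocks cancel. The same paths can thus be reused for each block, and so serve on the order of $\sqrt p$ different levels.

## 5 Variants

### 5.1 Shapley values and min-wise independence

**Corollary 6.** *The smallest support of a min-wise independent distribution on the orderings of $p$ elements has size $\Theta(\sqrt p\,2^p)$. The same is true for distributions on orderings whose expected marginal contributions equal the Shapley value in every $p$-player game.*

*Proof.* See Appendix F. □

### 5.2 Equal weights

Unequal weights are essential in Theorem 1. Part (i) below transfers the results of Broder et al. and Takei et al. to forests.

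**Proposition 7.** *Consider forests of $N_T$ equally weighted trees, with repetitions allowed.*

*(i) An exact one exists if and only if $\operatorname{lcm}(1,\dots,p)$ divides $N_T$.*

*(ii) For every $N_T$, there is one with $|\mathrm{Imp}_F(X_m)-\mathrm{Imp}(X_m)|\le (W_p/N_T)\,\mathrm{Imp}(X_m)$ for all $m$ and $P$.*

*Proof.* See Appendix F. □

### 5.3 Pruning and local importances

The forest of Theorem 1 gives every split the same weight as the infinite ensemble does. It therefore reproduces any score that adds up, over the nodes, a function of $(B,b,m)$. This includes the importances of trees stopped at depth $q$ (Louppe et al., 2013, Proposition 6) and the local importances of Sutera et al. (2021). Other impurity measures are discussed in Appendix G.

## 6 Illustration on five inputs

For $p=5$ there are 120 orderings, and an exact forest with equal weights needs 60 trees. With unequal weights the minimum is 40.

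In units of $1/60$, the edges of levels $0,\dots,4$ must carry $12,3,2,3,12$. The edges of level 2 form a 3-regular bipartite graph between ten pairs and ten triples. Choose a perfect matching in it. Put two paths of weight 1 on each matching edge and one path of weight 2 on every other edge. At each pair and each triple, the four paths can be grouped as $(2+1)+(2+1)$ and continued along the two remaining edges. The first and last steps are forced. This gives 20 orderings of weight $1/30$ and 20 of weight $1/60$.

Conversely, fix an input configuration and follow its branch in each tree of an exact forest. By Theorem 2, at least three branches pass through each pair. If there were only three, each would have weight 2, and no incoming edge could carry 3. Each of the ten pairs thus needs four trees.

## 7 Conclusions

The infinite ensemble behind (2) can be replaced, without error, by $\Theta(\sqrt p\,2^p)$ weighted trees. Among forests fixed in advance, exactness costs only a constant factor more than any distribution-free multiplicative guarantee.

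The result is structural. The size is necessarily exponential, our constant is large, and the sample is still infinite. We have not determined the optimal constant.

## A Notations and standard tools

An edge goes from its *tail* to its *head*. We write $\binom Gj$ for the family of $j$-subsets of $G$. All implied constants are absolute. We use three standard tools.

**Flow rounding** (Ford and Fulkerson, 1962). Suppose an acyclic network carries a nonnegative source-to-sink flow of integer value $Q$. Then there are $Q$ source-to-sink paths such that the number through each arc or node is its flow, rounded up or down.

**Concentration** (Hoeffding, 1963). A hypergeometric variable $H$ with mean $\mu$ satisfies $\Pr(|H-\mu|>\varepsilon\mu)\le2e^{-\varepsilon^2\mu/3}$ for $0<\varepsilon\le1$.

**Iterated rounding.** The next lemma is the argument of Beck and Fiala (1981), which was applied to routing by Karp et al. (1987).

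**Lemma 8.** *Finitely many agents each have a probability distribution on their own finite set of options. Certain sets of options are called counters, and each option lies in at most $d\ge1$ counters. Then one option can be selected per agent so that the number selected in every counter is within $2d$ of its expectation.*

*Proof.* Treat the probabilities as variables, and freeze a variable when it equals 0 or 1. Suppose $f>0$ variables are unfrozen. They belong to at most $f/2$ agents, since each agent's variables sum to one. Fewer than $f/2$ counters contain more than $2d$ of them.

Preserving the sums of these agents and counters imposes fewer than $f$ linear equations. We can therefore move the unfrozen variables, preserving these sums, until another one freezes. Repeat. A counter changes only once it has at most $2d$ unfrozen variables, so it changes by at most $2d$ in total. □

## B Proof of Theorem 1

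*Proof.* The flow $w$ is a linear combination of level indicators. By Theorem 4 and Lemma 5, it is a convex combination of $O(\sqrt p\,2^p)=O(W_p)$ orderings.

The tree of an ordering tests $X_m$ at a node $(B,b)$ exactly when the ordering uses the edge from $B$ to $B\cup\{X_m\}$. Hence $\alpha_F(B,b,m)=w_{|B|}$. Summing over $b$ in (1) gives (2). □

## C Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Put $\Delta(B,b)=P(B=b)\,I(X_m;Y\mid B=b)\ge0$, with value zero at null nodes. The ratio $\mathrm{Imp}_F(X_m)/\mathrm{Imp}(X_m)$ is an average of the numbers $\alpha_F(B,b,m)/w_{|B|}$, with weights proportional to $w_{|B|}\Delta(B,b)$. It suffices to show that these weights can concentrate on any given $(B,b)$.

Suppose $B\neq\emptyset$. Let $B$ take the value $b$ with probability $\eta$, and otherwise be uniform on its other configurations. Let $U$ be an independent fair bit, and let every input outside $B$ be a copy of $U$, coded on two of its values. Set $Y=U$ if $B=b$. Otherwise let $Y$ be a fresh fair bit.

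Then $\Delta(B,b)=\eta$ bits. Consider any other node $(B',b')$ with $B'\subseteq V^{-m}$.

- If $B'\not\subseteq B$, then $U$ is known at the node, so $\Delta(B',b')=0$.
- If $B'\subseteq B$ and $b'$ disagrees with $b$, then $Y$ and $U$ are independent at the node, so $\Delta(B',b')=0$.
- If $B'\subsetneq B$ and $b'$ agrees with $b$, the node has probability bounded below as $\eta\to0$. There $Y$ and $U$ are fair bits that agree with probability $\frac12+O(\eta)$, so $\Delta(B',b')=O(\eta^2)$.

In the last case only, the constants depend on the alphabets. Letting $\eta\to0$ proves the claim. If $B=\emptyset$, take $Y$ and all inputs to be copies of $U$, so that only the root contributes.

Each $\Delta$ is continuous in $P$, so strictly positive distributions give the same infimum and supremum. □

*Proof of Corollary 3.* By Theorem 2, every $\alpha_F(B,b,m)$ is positive. Fix an input configuration $x$ and a level $k$. In each tree, the branch of $x$ contains exactly one pair $(B,m)$ with $|B|=k$. All $\binom pk(p-k)$ such pairs must occur, so there are at least $W_p$ trees. Theorem 1 gives the matching upper bound. □

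## D Proof of Theorem 4

For bounded $p$, take all single edges. We may thus assume that $g=\lfloor\sqrt p\rfloor$ is large.

Section D.1 gives the cancellation argument and Section D.2 builds its ingredients with bounded congestion. Sections D.3 and D.4 assemble them.

### D.1 Sharing segments between blocks

Let $U_1,\dots,U_L$ be disjoint sets of inputs, called *blocks*. We consider vertices whose intersection with the complement of these blocks is fixed. A subset of a block is a *local state*. Local edges and paths are those of the lattice of that block.

A *gadget* in block $a$ consists of:

- a set $E_a$ of local edges, all of the same level;
- two sets $\mathcal A_a^-,\mathcal A_a^+$ of local states, with bijections $\mathrm{src}:E_a\to\mathcal A_a^-$ and $\mathrm{snk}:E_a\to\mathcal A_a^+$;
- for each $e\in E_a$, a local path $\mathrm{in}(e)$ from $\mathrm{src}(e)$ to the tail of $e$, and a local path $\mathrm{out}(e)$ from the head of $e$ to $\mathrm{snk}(e)$.

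Some of these paths may be *missing*, in which case they count as the zero vector. Let $\delta_a|E_a|$ be the number of missing paths. The *load* of the gadget is

$$
u_a=\sum_{e\in E_a}\big(\mathrm{in}(e)+e+\mathrm{out}(e)\big).
$$

A *tile* is a choice of one gadget in each block. For a vector $h$ on the local edges of block $a$, let $[h]_a$ be the sum of its copies in the lattice, as the states of the other blocks range over

$$
\mathcal A_1^+\times\dots\times\mathcal A_{a-1}^+\times\mathcal A_{a+1}^-\times\dots\times\mathcal A_L^- .
$$

A vector on $E_a$ is *balanced* if it sums to zero over the edges with any given tail, and over the edges with any given head.

**Lemma 9.** *For a tile, let $N=\prod_a|E_a|$. There is a multiset of at most $3N(1+\sum_a\delta_a)$ segments whose sum is $3\sum_a[u_a]_a$, and whose span contains $[h]_a$ for every $a$ and every balanced $h$ on $E_a$.*

*Proof.* In each block, let $\sigma$ be a permutation of $E_a$ whose cycles are the sets of edges with a common tail. Define $\tau$ likewise for heads. Each $e\in E_a$ has three local routes:

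| Type | Start | Edges | End |
|---|---|---|---|
| 0 | $\mathrm{src}(e)$ | $\mathrm{in}(e)+e+\mathrm{out}(e)$ | $\mathrm{snk}(e)$ |
| 1 | $\mathrm{src}(\sigma e)$ | $\mathrm{in}(\sigma e)+e+\mathrm{out}(e)$ | $\mathrm{snk}(e)$ |
| 2 | $\mathrm{src}(e)$ | $\mathrm{in}(e)+e+\mathrm{out}(\tau e)$ | $\mathrm{snk}(\tau e)$ |

For each type, as $e$ ranges over $E_a$, the starts enumerate $\mathcal A_a^-$, the ends enumerate $\mathcal A_a^+$, and the routes sum to $u_a$.

For a type $i$ and $\mathbf e=(e_1,\dots,e_L)\in\prod_aE_a$, define the *wire* $\Gamma_i(\mathbf e)$ as follows. Place every block $a$ at the start of the type-$i$ route of $e_a$. Then move blocks $1,\dots,L$ in turn along their routes, jumping over missing paths.

A wire with $j$ jumps is a sum of at most $j+1$ segments. Take these segments for all $3N$ wires. Their number and their sum are as stated.

Now let $h$ be balanced on $E_a$. It sums to zero on each cycle of $\sigma$ and of $\tau$, so there are functions $f_1,f_2$ on $E_a$ with

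$$
h=f_1-f_1\circ\sigma^{-1}=f_2-f_2\circ\tau^{-1}.
$$

Put $f_0=h-f_1-f_2$, and give the type-$i$ route of $e$ the coefficient $f_i(e)$. The total coefficients of the routes that start at $\mathrm{src}(e)$, and of those that end at $\mathrm{snk}(e)$, are respectively

$$
f_0(e)+f_1(\sigma^{-1}e)+f_2(e)=0,\qquad f_0(e)+f_1(e)+f_2(\tau^{-1}e)=0. \tag{3}
$$

We claim that

$$
\sum_{i=0}^2\sum_{\mathbf e}f_i(e_a)\,\Gamma_i(\mathbf e)=[h]_a .
$$

Consider first the edges traversed while block $a$ moves. By (3), all paths $\mathrm{in}(e)$ and $\mathrm{out}(e)$ cancel, and $e$ keeps the coefficient $h(e)$. Summing over the other blocks gives $[h]_a$.

Consider next the edges traversed while a block $a'\ne a$ moves. Sum first over all coordinates of $\mathbf e$ except $e_a$. This gives $u_{a'}$ in block $a'$, and each start state, or each end state, once in every block other than $a$ and $a'$. These factors do not depend on the type. Block $a$ sits at the start of its route if $a'<a$, and at its end if $a'>a$. By (3), each such state has total coefficient zero, so these edges cancel. □

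### D.2 Gadgets with bounded congestion

From now on, a block is a disjoint union $G\cup G'$ with $|G|=|G'|=g$. A local state has *profile* $(s,r)$ if it has $s$ elements in $G$ and $r$ in $G'$. The profile is *central* if $s,r\in[g/3,2g/3]$.

Fix a central profile $(s,r)$. Routes will make 14 steps in $G$, one step in $G'$, and 14 more steps in $G$:

$$
(s,r)\longrightarrow(s+14,r)\longrightarrow(s+14,r+1)\longrightarrow(s+28,r+1). \tag{4}
$$

States with the first profile are *lower* and states with the last are *upper*. The edges of the middle step are *targets*.

Let $M=\lfloor g^{-3}\binom g{s+14}\rfloor$. We cut three families into as many disjoint *cells* as possible:

| Cells | Family | Cell size | Fraction of the family in one cell |
|---|---|---|---|
| lower | $\binom Gs$ | $M(g-r)$ | $\Theta(g^{-2})$ |
| middle | $\binom G{s+14}$ | $M$ | $\Theta(g^{-3})$ |
| upper | $\binom G{s+28}$ | $M(r+1)$ | $\Theta(g^{-2})$ |

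The last column holds because the three families have sizes within a constant factor of each other. A fraction $O(g^{-2})$ of each family is left over.

Let $H$ be the set of edges of level $r$ in the lattice of $G'$. For a lower, a middle and an upper cell $(A^-,Z,A^+)$, put

$$
\mathcal A^-=A^-\times\binom{G'}r,\qquad E=Z\times H,\qquad \mathcal A^+=A^+\times\binom{G'}{r+1}. \tag{5}
$$

These three sets all have size $M|H|$.

**Lemma 10.** *The cells can be chosen so that the following holds for every $K\ge1$. Take any list of triples $(A^-,Z,A^+)$ in which each middle cell occurs at most $K$ times, and each lower or upper cell at most $Kg$ times. Then each entry can be given a gadget on the sets (5), with routes following (4) and $\delta=O(1/g)$, so that the loads of these gadgets sum to $O(K)$ on every local edge.*

*Proof.* **Choice of the cells.** Cut each family after ordering it uniformly at random. Consider a cell of $j$-subsets and a set $S\subseteq G$ with $7\le d\le14$, where $d=\big||S|-j\big|$.

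There are $\Theta(g^d)$ subsets of size $j$ comparable with $S$ under inclusion. The number of them in the cell is hypergeometric with mean $\Omega(g^4)$. It is thus within a factor $1\pm1/g$ of its mean, except with probability $e^{-\Omega(g^2)}$. There are $O(g^32^g)$ pairs of a cell and a set, so we can fix cells for which all these estimates hold.

**Fractional routing.** For each entry of the list and each $x\in A^-$, choose uniformly a superset $z\in Z$ of $x$. Then add the elements of $z\setminus x$ in a fixed order.

Each $x$ has $(1\pm1/g)D$ choices, where

$$
D=M\binom{g-s}{14}\Big/\binom g{s+14}=\Theta(g^{11}).
$$

Since $\binom gs\binom{g-s}{14}=\binom g{s+14}\binom{s+14}{14}$, each $z\in Z$ contains $(1\pm1/g)(g-r)D$ members of $A^-$. The expected number of paths of this entry arriving at $z$ is therefore $g-r+O(1)$.

Fix an edge of the lattice of $G$ whose tail has size $s+j$, with $0\le j\le13$. We count the triples (entry, $x$, $z$) with $x\in A^-$ contained in its tail and $z\in Z$ containing its head.

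- If $j\ge7$, there are at most $g^{13-j}$ choices of $z$, then at most $K$ entries, then $O(g^{j-2})$ choices of $x$.
- If $j\le6$, there are at most $g^j$ choices of $x$, then at most $Kg$ entries, then $O(g^{13-j-3})$ choices of $z$. Here we use $13-j\ge7$.

In both cases there are $O(Kg^{11})$ triples, each chosen with probability $O(1/D)$. The expected number of paths through the edge is $O(K)$.

**Rounding.** Apply Lemma 8 with one agent per pair (entry, $x$). Take one counter per edge and one per pair (entry, $z$). Each path lies in 15 counters. We obtain paths with congestion $O(K)$, and with $g-r+O(1)$ arrivals at each $z\in Z$ for each entry.

For a given entry, give each $z\in Z$ exactly $g-r$ slots, and fill as many as possible with sets $x$ that arrive there. A fraction $O(1/g)$ of the slots stays empty. Exactly as many members of $A^-$ stay unplaced. Put them in the empty slots and declare their paths missing. This gives a bijection $(z,i)\mapsto x(z,i)$ from $Z\times\{1,\dots,g-r\}$ to $A^-$.

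Suppose $e\in E$ has tail $(z,v)$ and adds the $i$-th element of $G'\setminus v$. Set $\mathrm{src}(e)=(x(z,i),v)$. Let $\mathrm{in}(e)$ be the path of $x(z,i)$, with $v$ held fixed. Then $\mathrm{src}$ is a bijection onto $\mathcal A^-$. For each $v$, each chosen path is used at most once, so the congestion remains $O(K)$.

The maps $\mathrm{snk}$ and $\mathrm{out}$ are built in the same way with inclusions reversed. They use $r+1$ slots per $z$, and the rank of the direction of $e$ in the $G'$-part of its head. Finally, each target belongs to the set $E$ of at most $K$ entries. □

### D.3 Covering a sequence of blocks

Take $L\le g$ disjoint blocks, each with a central profile, and fix the state outside them. For $1\le a\le L+1$, let $n_a$ be the number of vertices that are upper in the blocks before $a$ and lower in the other blocks.

For $a\le L$, let $\mathcal T_a$ be the set of edges that are targets in block $a$, with earlier blocks upper and later blocks lower. Then

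$$
|\mathcal T_a|=\Theta(gn_a),\qquad n_{a+1}=\Theta(n_a).
$$

The *track* is the set of all edges on paths that perform (4) in blocks $1,\dots,L$ in turn.

**Lemma 11.** *Suppose $n_1/2\le n_a\le2n_1$ for all $a\le L$. Then the track contains a multiset of $O(gn_1)$ segments, with congestion $O(1)$, whose span contains the indicator of every $\mathcal T_a$.*

*Proof.* Fix cells in every block by Lemma 10. Form a network whose layers alternate between

- *junctions* $(A_1^+,\dots,A_{a-1}^+,A_a^-,\dots,A_L^-)$, for $1\le a\le L+1$;
- *pieces* $(A_1^+,\dots,A_{a-1}^+,Z_a,A_{a+1}^-,\dots,A_L^-)$, for $1\le a\le L$.

An arc replaces $A_a^-$ by any $Z_a$, or $Z_a$ by any $A_a^+$. A path through all layers is thus a choice of one triple of cells per block.

Let $N$ be the product, over the blocks, of the sizes $M|H|$. Through (5), a junction describes $N$ vertices and a piece describes $N$ edges of $\mathcal T_a$. Within a layer these sets are disjoint. They omit only a fraction $L\cdot O(g^{-2})=O(1/g)$ of the $n_a$ vertices, or of $\mathcal T_a$. So every junction layer has $\Theta(n_1/N)$ nodes and every piece layer has $\Theta(gn_1/N)$ nodes.

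**Selecting tiles.** Let $Q$ be the size of the largest piece layer. Spread a flow of value $Q$ uniformly over all paths through the network. It is uniform on the nodes of each layer. By flow rounding, there are $Q$ paths that visit each piece between 1 and $K$ times and each junction at most $Kg$ times, with $K=O(1)$.

Fix $a$ and a *context* $(A_1^+,\dots,A_{a-1}^+,A_{a+1}^-,\dots,A_L^-)$. List the triples in block $a$ of the selected paths that have this context. This list satisfies the hypothesis of Lemma 10, which supplies its gadgets. Doing this for every $a$ and every context turns the $Q$ paths into $Q$ tiles.

Apply Lemma 9 to each tile. Since $\sum_a\delta_a=O(1)$, this gives $O(QN)=O(gn_1)$ segments. An edge with direction in block $a$ is compatible with at most one context, so the congestion is $O(1)$.

**Completing the span.** Each piece equals $[\mathbf 1_{E_a}]_a$ for some selected tile. View $E_a$ as a bipartite graph between its tails and heads. Its degrees are at least $g/3$, so a maximal acyclic subgraph has $O(|E_a|/g)$ edges.

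Every other edge closes a cycle with this subgraph, and the alternating $\pm1$ vector on that cycle is balanced. Hence $\mathbf 1_{E_a}$ is a balanced vector plus a vector supported on the subgraph. Add all copies of the subgraph's edges in the piece as one-edge segments. The indicator of the piece now lies in the span.

Do this once for each piece. Also add as one-edge segments the edges of each $\mathcal T_a$ that lie in no piece. In total we add $O(1/g)\sum_a|\mathcal T_a|=O(gn_1)$ segments, and the congestion rises by at most one. □

### D.4 Covering the lattice

*Proof of Theorem 4.* Choose disjoint groups $G_j\subseteq V$ of size $g$, indexed by $j$ modulo $g$. At most $2g$ inputs remain outside them. Put $J=\lfloor g/2\rfloor$. For each *shift* $c$ modulo $g$, define $J$ disjoint blocks

$$
(G,G')=(G_{c+2a-1},G_{c+2a}),\qquad 1\le a\le J.
$$

For a given shift, a *class* $\mathcal C$ is a set of vertices obtained by prescribing the profile in each block and the exact state outside the blocks. Its vertices have a common size $\ell(\mathcal C)$. The class is *central* if all its profiles are. A central class has a track and target sets $\mathcal T_1,\dots,\mathcal T_J$ as in D.3. The edges of $\mathcal T_a$ have level $\ell(\mathcal C)+29(a-1)+14$.

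For an offset $o$ modulo $29J$, to be chosen later, let

$$
\Lambda=\{\ell\in\mathbb Z:\ (\ell-o)\bmod 29J\in\{0,\dots,28\}\}.
$$

Call a pair $(c,\mathcal C)$ *active* if $\mathcal C$ is central and $\ell(\mathcal C)\in\Lambda$.

**Step 1: the target sets are disjoint and miss few edges.** Take an edge of level $k$ with direction in $G_j$. There is exactly one $a\in\{1,\dots,J\}$ with $k-14-29(a-1)\in\Lambda$. If the edge is a target of an active pair, the shift must be $c=j-2a$. The class is then found by subtracting the increments (4) from the profiles of its tail. So the edge lies in at most one target set.

It does lie in one if its tail has between $0.4g$ and $0.6g$ elements in every group. The number of edges in no target set is therefore at most

$$
2g\,2^{p-1}+p\,2^p\,g\,e^{-\Omega(g)}=O(g2^p).
$$

Take each of these edges as a segment.

**Step 2: each edge lies in at most 29 active tracks.** If an edge of level $k$ lies in the track of an active pair, then $\ell(\mathcal C)$ is one of the 29 elements of $\Lambda\cap(k-29J,k]$. The difference $k-\ell(\mathcal C)$ determines the moving block and the position within (4). The direction of the edge then determines $c$, and its tail determines $\mathcal C$.

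**Step 3: cutting the tracks.** For a class with profiles $(s_a,r_a)$, define

$$
\rho_a=\frac{\binom g{s_a+28}\binom g{r_a+1}}{\binom g{s_a}\binom g{r_a}},\qquad R_a=\prod_{a'<a}\rho_{a'} .
$$

The lower arguments are read modulo $g+1$, which matters only for non-central classes. For a central class, $n_a=|\mathcal C|R_a$.

Let $a_1=1$. Let $a_{i+1}$ be the first $a\in(a_i,J]$ with $R_a/R_{a_i}\notin[1/2,2]$, or $J+1$ if there is none. Put

$$
\Sigma(\mathcal C)=\sum_{i:\,a_i\le J}R_{a_i}.
$$

For each active pair and each $i$ with $a_i\le J$, apply Lemma 11 to the blocks $a_i,\dots,a_{i+1}-1$. Do so separately for every choice of upper states in the earlier blocks and lower states in the later ones.

These applications use disjoint parts of the track. Together they give $O(g\,|\mathcal C|\,\Sigma(\mathcal C))$ segments, whose span contains the indicators of all target sets of the pair.

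By Step 1, all our segments together span every level indicator. By Step 2, their congestion is $O(1)$. It remains to count them.

**Step 4: counting.** Fix $c$, and let $\mathcal C$ be the class of a uniformly random vertex. The $s_a$ and $r_a$ are independent $\mathrm{Bin}(g,\frac12)$ variables. The $\rho_a$ are thus independent, identically distributed and positive. They have mean one, because shifting modulo $g+1$ permutes $\{0,\dots,g\}$. So $(R_a)$ is a martingale.

For a central profile, $\rho_a$ is a product of 29 bounded factors of the form $(g-j)/(j+1)$. This gives

$$
|\rho_a-1|=O\!\left(\frac{|s_a-g/2|+|r_a-g/2|+1}{g}\right).
$$

Non-central profiles have probability $e^{-\Omega(g)}$, and $\rho_a\le g^{29}$ always. Hence

$$
\mathbb E[\rho_a\ln\rho_a]\le\mathbb E[\rho_a(\rho_a-1)]=\mathbb E[(\rho_a-1)^2]=O(1/g).
$$

By independence,

$$
\mathbb E[R_{J+1}\ln R_{J+1}]=J\,\mathbb E[\rho_1\ln\rho_1]=O(1). \tag{6}
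$$

Let $\psi(y)=\ln y-1+1/y$. This function is nonnegative, and it is at least $1/6$ outside $[1/2,2]$. Optional sampling at the bounded stopping times $a_i$ gives

$$
\mathbb E\big[R_{a_{i+1}}\ln R_{a_{i+1}}-R_{a_i}\ln R_{a_i}\big]
=\mathbb E\big[R_{a_{i+1}}\,\psi(R_{a_{i+1}}/R_{a_i})\big]
\ge\tfrac16\,\mathbb E\big[R_{a_{i+1}}\mathbf 1\{a_{i+1}\le J\}\big].
$$

Summing over $i$ and using (6) and $R_1=1$, we get $\mathbb E[\Sigma(\mathcal C)]=O(1)$. Equivalently, for each shift,

$$
\sum_{\mathcal C}|\mathcal C|\,\Sigma(\mathcal C)=O(2^p).
$$

Finally, choose the offset $o$ uniformly. Each central class is active with probability $1/J$, and there are $g$ shifts. The expected number of segments from Step 3 is therefore

$$
O\!\left(g\cdot\frac1J\cdot g\,2^p\right)=O(g\,2^p).
$$

Some offset achieves this bound. Adding the segments of Step 1 gives $O(\sqrt p\,2^p)$ segments in total. □

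## E Proof of Lemma 5

*Proof.* Write $w=\sum_{i=1}^nz_iS_i$, where the $S_i$ are the given segments. Put $\omega=1/(KW_p)$, and write $z_i=\omega q_i+y_i$ with $q_i\in\mathbb Z$ and $0\le y_i<\omega$. Consider

$$
w'=w-\sum_iy_iS_i=\omega\sum_iq_iS_i .
$$

Its entries are multiples of $\omega$. They are nonnegative, because every entry of $w$ is at least $1/W_p=K\omega$.

View $w'/\omega$ as a multigraph. At each vertex, pair incoming with outgoing edges as far as possible. This splits the multigraph into segments. Their number is the sum, over vertices, of the positive part of outdegree minus indegree.

This sum is subadditive in the edge vector. It equals 1 for $w$ and $y_i$ for $-y_iS_i$. The number of segments obtained is thus at most

$$
\frac{1+\sum_iy_i}{\omega}\le KW_p+n .
$$

So $w$ is a nonnegative combination of at most $2n+KW_p$ segments.

Regard each of these segments as one arc between its endpoints, carrying its coefficient. This is a unit flow from $\emptyset$ to $V$ in an acyclic network. Follow positive arcs from $\emptyset$ to $V$, subtract the smallest value met from all of them, and repeat. Each round empties an arc, so the flow is exhausted after at most $2n+KW_p$ rounds. Expanding the arcs back into segments gives the required paths. □

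## F Proofs of Corollary 6 and Proposition 7

*Proof of Corollary 6.* For a distribution on orderings, let $\beta(B,m)$ be the probability that the predecessors of $X_m$ are exactly $B$. For a set $S\ni X_m$,

$$
\Pr(X_m\text{ is first in }S)=\sum_{B\subseteq V\setminus S}\beta(B,m).
$$

By Möbius inversion, these probabilities determine $\beta$. The uniform distribution is min-wise independent and has $\beta(B,m)=w_{|B|}$. So min-wise independence is equivalent to $\beta(B,m)=w_{|B|}$ for all $B$ and $m$.

In a game $v$, the expected marginal contribution of $X_m$ is $\sum_B\beta(B,m)\big(v(B\cup\{X_m\})-v(B)\big)$. The coefficient of $v(B\cup\{X_m\})$ is $\beta(B,m)$. Agreement with the Shapley value in every game is thus the same condition.

By Theorem 2, this condition says that the forest of the orderings is exact. Theorem 1 and Corollary 3 give the result. □

*Proof of Proposition 7.* (i) In an exact forest, the branches of a fixed input configuration are min-wise independent, by Theorem 2 and the equivalence above. With equal weights, $N_T/j$ must then be an integer for every $j\le p$. Conversely, repeat the family of Takei et al. (2000).

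(ii) Apply flow rounding to $N_Tw$. The resulting $N_T$ orderings satisfy

$$
|\alpha_F(B,b,m)-w_{|B|}|\le\frac1{N_T}\le\frac{W_p}{N_T}\,w_{|B|}.
$$

All terms of (1) are nonnegative, which gives the claim. □

## G Generalization to other impurity measures

The identity $\alpha_F(B,b,m)=w_{|B|}$ does not involve the impurity. Theorem 1 therefore holds for any impurity measure, with $I(X_m;Y\mid B)$ replaced by the corresponding mean impurity decrease.

Theorem 2, Corollary 3 and Proposition 7 also hold for the Gini index, and for the variance of a numerical output. Both have nonnegative weighted decreases that are continuous in $P$. In the example of Appendix C, both give a weighted decrease proportional to $\eta$ at the node $(B,b)$, and of order at most $\eta^2$ at every other node. These are the only properties of entropy that the proofs use.
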